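\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mergers as moves: a short existence proof for cooperative equilibrium systems in finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ismail introduced the \textit{cooperative equilibrium system} (CES) and showed that every finite cooperative extensive form game has one, in pure strategies if information is perfect. I prove both statements with one short argument. Treating a merger as a move turns the nested subgames and parallel games into a single table, which is filled in one pass. The only outside result used is Nash's theorem, and coalitions need not have perfect recall. I follow the definition in Ismail's main text and make three conventions explicit: succession among information sets is acyclic, utilities are defined for every coalition structure that arises, and coalitions use mixed strategies. An example shows that existence fails under a stricter reading of the definition for imperfect information.
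\end{abstract}

\section{Introduction}

\begin{quote}
An optimal policy has the property that whatever the initial state and initial decision are, the remaining decisions must constitute an optimal policy with regard to the state resulting from the first decision. \citep[p.~83]{bellman}
\end{quote}

Bellman's principle becomes useful once the right state has been identified. In the cooperative extensive form games of \citet{ismail2023}, the player whose turn it is may either act or merge with players who move later. The state is therefore a pair: the current partition of the agents into players, and the current information set.

The purpose of this paper is to use that state to shorten the proof of Ismail's main result: every finite cooperative extensive form game has a \textit{cooperative equilibrium system} (CES), which can be taken to be pure under perfect information. Theorem~\ref{thm:main} gives both statements, for arbitrary feasible coalitions and for utilities that may depend on the coalition structure. The proof rests on one number,
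\[
\text{(number of players)}+\text{(number of later information sets)},
\]
which falls with every step down the tree and with every merger. I visit the states in increasing order of this number and write down one entry for each. The entries form a CES.

The argument is still an induction, as one expects for a recursively defined concept. The observation behind it, that subgames have fewer nodes and merged games have fewer players, is Ismail's. The gain lies in what can be dropped. One construction replaces his two algorithms and their two proofs. It has one parameter, no separate base case, no monotonicity claim about payoffs, and no separate argument about cycles or termination.

Section~\ref{sec:setup} restates the definitions, together with the three conventions under which I work: acyclic succession, utilities for every coalition structure that arises, and mixed strategies for coalitions. Under imperfect information, Ismail's non-cooperative benchmark can be read as recomputing later play or as holding it fixed. The proof covers either reading. It does not cover the requirement that the benchmark hold later play fixed and also be subgame perfect for all players, because a CES may then fail to exist (Proposition~\ref{prop:both}).

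\section{Informal discussion with an illustrative example}
\label{sec:example}

\noindent\textbf{The table}: Draw one row for each partition of the agents and one column for each information set. Each cell will hold a \textit{plan}, which says who controls each information set and how they play. There are two kinds of candidates for a cell. The active player can stay alone, which gives a plan built from cells in the same row. Or she can merge, which gives a plan copied from another cell in the same column. A fixed rule picks one candidate. Every cell consulted has a smaller number than the cell being filled, so the whole table can be completed.

\subsection{Illustrative example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\footnotesize,dot/.style={circle,fill,inner sep=1.3pt}]
\node[dot,label=above:{1 at $x_0$}] (x0) at (0,0) {};
\node[dot,label=above right:{2 at $x_1$}] (x1) at (2,-1) {};
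\node[dot] (hL) at (-3.6,-2.2) {};
\node[dot] (hR) at (0,-2.2) {};
\node[dot,label=above right:{3 at $x_2$}] (x2) at (4,-2.2) {};
\node[dot,label=right:{1 at $x_3$}] (x3) at (5.4,-3.3) {};
\node (z1) at (-4.5,-3.5) {$(1,0,1)$};
\node (z2) at (-2.7,-3.5) {$(1,0,0)$};
\node (z3) at (-0.9,-3.5) {$(2,1,0)$};
\node (z4) at (0.9,-3.5) {$(2,1,1)$};
\node (z5) at (2.9,-3.5) {$(0,2,0)$};
\node (z6) at (4.4,-4.7) {$(3,0,-1)$};
\node (z7) at (6.4,-4.7) {$(2,0,1)$};
\draw (x0) -- node[above left]{$L$} (hL);
\draw (x0) -- node[above right]{$R$} (x1);
\draw (x1) -- node[above left]{$c$} (hR);
\draw (x1) -- node[above right]{$d$} (x2);
\draw (hL) -- node[left]{$a$} (z1);
\draw (hL) -- node[right]{$b$} (z2);
\draw (hR) -- node[left]{$a$} (z3);
\draw (hR) -- node[right]{$b$} (z4);
\draw (x2) -- node[left]{stop} (z5);
\draw (x2) -- node[above right]{go} (x3);
\draw (x3) -- node[left]{keep} (z6);
\draw (x3) -- node[right]{share} (z7);
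\draw[dashed] (hL) -- node[above]{3 at $h$} (hR);
\end{tikzpicture}
\caption{A three-agent game with imperfect information.}
\label{fig:game}
\end{figure}

In Figure~\ref{fig:game}, the only feasible non-singleton coalition is $\{1,3\}$, with utility $u_1+u_3$. Utilities do not depend on the coalition structure. Table~\ref{tab:example} lists the payoffs of the plan in each cell. A plan covers the smallest subgame containing its information set, which is the whole game in the columns $h$, $x_1$ and $x_0$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
 & $x_3$ & $h$ & $x_2$ & $x_1$ & $x_0$\\
Later information sets & 0 & 0 & 1 & 3 & 4\\ \hline
$Q=\{\{1,3\},2\}$ & $(2,0,1)$ & $(2,1,1)$ & $(2,0,1)$ & $(2,1,1)$ & $(2,1,1)$\\
$P=\{1,2,3\}$ & $(3,0,-1)$ & $(1,0,1)$ & $\mathbf{(2,0,1)}$ & $(2,1,1)$ & $(2,1,1)$
\end{tabular}
\caption{The completed table. The bold entry is copied from the cell above it.}
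\label{tab:example}
\end{table}

No merger is available in row $Q$, so its entries are ordinary equilibria. At $(P,x_2)$, staying alone yields $(0,2,0)$. Agents 1 and 3 both prefer the entry at $(Q,x_2)$, so that entry is copied. At $(P,x_1)$ this later coalition is taken as given, and equilibrium play is $R,c,b$. At $(P,x_0)$ an immediate merger offers no strict gain and is rejected. Row $P$ is a CES.

\section{Related literature}

\subsection{Earlier existence proofs}

The closest work, and the source of the only earlier proofs I know, is Ismail's. \citet[Theorems 1 and 2]{ismail2023} treats perfect and imperfect information separately. In each case he defines an algorithm by strong induction on two parameters. He checks a base case and a three-part step, in which the individually rational references are argued to be strictly increasing for the active player. He then rules out cycles and shows termination. The existence of subgame perfect equilibria is taken as known.

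An earlier version \citep[Theorem 1]{ismail2020} defines the solution as the output of the two-parameter algorithm and argues in one paragraph that the algorithm stops. That paragraph does not check that the equilibrium required in the inductive step exists. Proposition~\ref{prop:both} shows that this check matters.

\subsection{Recursive methods and coalitions as players}

Backward induction and the decomposition of a game into subgames are classical \citep{kuhn,selten}, and Lemma~\ref{lem:spne} below is the standard argument of this kind. Storing one solution per state is dynamic programming \citep{bellman}. Recursion over coalitions and coalition structures appears in \citet{bpw} and \citet{rayvohra}, where coalitions shrink rather than grow. \citet{chander} also treat a coalition formed in a subgame as a single player. Such a player may lack perfect recall, and games without perfect recall need not have an equilibrium in behavior strategies \citep{wichardt}. This is why I work with mixed strategies.

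\section{The setup and the solution concept}
\label{sec:setup}

The model and the solution concept are those of \citet[Sections 4 and 5]{ismail2023}.

\subsection{The setup}

\noindent\textbf{Players}: Let $\Gamma$ be a finite extensive form game with agents $N$, root $x_0$ and information sets $H$. The mover at $h\in H$ is $I(h)$. Chance nodes count as singleton information sets. Certain coalitions, including all singletons, are \textit{feasible}, as are certain partitions of $N$ into feasible coalitions. The blocks of a partition are its \textit{players}. The game starts with a feasible partition $P^0$.

\medskip
\noindent\textbf{Subgames and successors}: Let $\Gamma(h)$ be the smallest subgame containing $h$. Each $h$ has a set $f(h)\subseteq H$ of immediate successors, all lying in $\Gamma(h)$. Let $F(h)$ consist of the information sets reached from $h$ by one or more steps of $f$, with $F(x_0)=H\setminus\{x_0\}$. Under perfect information, $f(h)$ is the set of non-terminal children of $h$.

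\medskip
\noindent\textbf{Assignments}: An \textit{assignment} $\pi$ gives each non-chance information set $k$ a feasible coalition $\pi(k)\ni I(k)$, called its \textit{controller}. An agent may thus act alone at one information set and for a coalition at another. A partition $P$ defines the assignment in which $P(k)$ is the block containing $I(k)$.

\medskip
\noindent\textbf{Conventions}: The following are in force throughout.
\begin{itemize}
\item[(C1)] Succession is acyclic: $h\notin F(h)$ for every $h$.\footnote{My $f$ and $F$ are Ismail's $f'$ and $F'$, whose acyclicity his induction presupposes. Every game admits such a relation. For example, let $h$ precede $k$ if every node of $k$ lies strictly below some node of $h$, and let $f$ be the covering relation of this strict partial order.}
\item[(C2)] For every assignment $\pi$ that arises below, each feasible coalition $C$ has a von Neumann--Morgenstern utility $u_C(\,\cdot\mid\pi)$ on the terminal nodes.
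\item[(C3)] Controllers use mixed strategies, that is, lotteries over their pure strategies.
\end{itemize}
Write $\Gamma_\pi(h)$ for the ordinary game on $\Gamma(h)$ played by the controllers with these utilities.\footnote{The members of a coalition may pool their information according to any given rule. I use only that $\Gamma_\pi(h)$ is a finite game.} A profile is a \textit{subgame perfect Nash equilibrium} (SPNE) if its restriction to every subgame, obtained by taking marginals, is a Nash equilibrium.

\medskip
\noindent\textbf{Plans and systems}: A \textit{plan} at $h$ is a pair $r=(s,\pi)$, where $s$ is a profile of $\Gamma_\pi(h)$. Its value to $C$ is the expected utility $u_C(r)=u_C(s\mid\pi)$. A \textit{system} at $h$ specifies a plan $e(k)$ at every $k\in\{h\}\cup F(h)$.

\medskip
\noindent\textbf{Positions and mergers}: A \textit{position} is a pair $(P,h)$, where $P$ is a feasible partition. Its active player is $i=P(h)$. A \textit{merger} at $(P,h)$ is a union $C$ of $i$ with one or more other players who move in $F(h)$, such that the resulting partition $P_C$ is feasible. The position $(P_C,h)$ is what Ismail calls a parallel game or parallel tree. A chance node has no active player and no mergers.

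\subsection{The solution concept}

Fix a position $(P,h)$.

\begin{definition}[Non-cooperative reference]
\label{def:r0}
Let a plan $(s_{h'},\pi_{h'})$ be given at each $h'\in f(h)$. Define the \textit{inherited} assignment $\pi$ as follows. For $k\in F(h)$, put $\pi(k)=\pi_{h'}(k)$, where $h'\in f(h)$ equals or precedes $k$; if several $h'$ qualify, choose one by any fixed rule. For $k\notin F(h)$, put $\pi(k)=P(k)$. A \textit{non-cooperative reference} is a plan $r_0=(s,\pi)$ such that:
\begin{itemize}
\item[(a)] if $\Gamma$ has perfect information, $s$ follows $s_{h'}$ from each child $h'$ onward, and the active player, if any, chooses optimally at $h$ given these continuations;\footnote{It makes no difference to the proof whether a continuation is valued under $\pi$ or under its own $\pi_{h'}$.}
\item[(b)] if $\Gamma$ has imperfect information, $s$ is an SPNE of $\Gamma_\pi(h)$.
\end{itemize}
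\end{definition}

\begin{definition}[Credible reference]
\label{def:credible}
Let $r_0$ be given, together with a plan $r_C$ at $h$ for each merger $C$. If there are no mergers, the \textit{credible reference} is $r_0$. Otherwise, list the plans $r_C$ in nondecreasing order of $u_i$, placing $r_C$ before $r_{C'}$ if they tie and $C\subsetneq C'$. Mark $r_0$ as \textit{individually rational}. Then go through the list, and mark $r_C$ if every agent of the coalition that controls $h$ in $r_C$ strictly prefers $r_C$ to the most recently marked plan. The credible reference is the marked plan with the highest $u_i$, taking the latest in case of a tie.
\end{definition}

\begin{definition}[Cooperative equilibrium system]
\label{def:ces}
A system $e$ at $h$ is a \textit{CES of} $(P,h)$ if:
\begin{itemize}
\item[(i)] for each $h'\in f(h)$, the restriction of $e$ to $\{h'\}\cup F(h')$ is a CES of $(P,h')$;
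\item[(ii)] $e(h)$ is the credible reference, where $r_0$ is a non-cooperative reference for the plans $e(h')$, $h'\in f(h)$, and each $r_C$ is the plan at $h$ of some CES of $(P_C,h)$.
\end{itemize}
A \textit{CES of} $\Gamma$ is a CES of $(P^0,x_0)$.
\end{definition}

\begin{remark}[Correspondence with the original definitions]
Definitions~\ref{def:r0}--\ref{def:ces} condense Definitions 1--11 of \citet{ismail2023}. Condition (i) is his requirement that a system extend the systems of its successors. There are two further differences in presentation.

First, his systems also record at $h$ a plan for each proper subgame $g$ of $\Gamma(h)$. These plans enter no payoff comparison and can be attached along the way. Each $r_C$ brings its own. The reference $r_0$ copies the plan for $g$ from an immediate successor that has one, and otherwise uses its own restriction to $g$. This preserves purity.

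Second, he has a separate clause for one-player games, which asks for an optimal strategy. If only one player moves in $\Gamma(h)$, there are no mergers in it. Definition~\ref{def:r0} then gives a backward induction solution or an SPNE of a one-player game, so that clause is satisfied.
\end{remark}

\section{Existence of a cooperative equilibrium system}

\subsection{Perfect and imperfect information games}

\begin{theorem}[Existence; \citealp{ismail2023}]
\label{thm:main}
Under conventions (C1)--(C3), every finite cooperative extensive form game has a CES. If the game has perfect information, it has a CES in which every strategy profile is pure.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses one standard fact about ordinary games. Since coalitions may lack perfect recall, I include a proof of that fact in Appendix~\ref{app:spne}.

\begin{lemma}
\label{lem:spne}
Every finite extensive form game, with or without perfect recall, has an SPNE in mixed strategies.
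\end{lemma}

The lemma rests on Nash's theorem. Some result of that strength is unavoidable, because Theorem~\ref{thm:main} implies Nash's theorem when only singleton coalitions are feasible.

\begin{remark}
Each position is solved once, so at most $B_n|H|$ non-cooperative references are computed, where $B_n$ is the number of partitions of the $n$ agents. Solving each position once also settles a compatibility issue. Under imperfect information, the systems of two successors of $h$ can overlap, and solutions chosen separately need not agree on the overlap. In the table they share the same entries.
\end{remark}

\subsection{Modifications and extensions}

\noindent\textbf{Other selection rules}: The proof uses Definition~\ref{def:credible} only through the fact that it returns one of the references. Theorem~\ref{thm:main} therefore holds for every rule that does so. One may take the last marked plan, replace strict by weak preference, or change whose consent is required.

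\medskip
\noindent\textbf{Holding later play fixed}: Definition~\ref{def:r0}(b) follows Ismail's main text, where the later \textit{coalitions} are inherited and an SPNE is taken with respect to them. A footnote to his algorithm adds that later movers follow the CES already found, which suggests that their \textit{strategies} are inherited too.

Suppose this replaces (b). That is, Nature plays on $F(h)$ as the inherited plans prescribe, using hidden draws where they call for correlation, and an SPNE is required of the remaining moves. The resulting game is finite, so Lemma~\ref{lem:spne} again supplies $r_0$ and the proof goes through. In this variant, one-player positions are solved by direct maximization, as in Ismail's separate clause.

The two requirements cannot in general be imposed together.

\begin{proposition}[A reading under which existence fails]
\label{prop:both}
Strengthen Definition~\ref{def:r0}(b) by also requiring $s$ to agree with $s_{h'}$ on $\{h'\}\cup F(h')$ for every $h'\in f(h)$. Then the game in Figure~\ref{fig:game} has no CES.
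\end{proposition}

The proof is in Appendix~\ref{app:both}.

\section{Conclusions}

Once a merger is counted as a move, finding a CES of a finite game is backward induction on positions. Existence needs three facts: the positions can be ordered, a non-cooperative reference is always available, and the credible reference is selected from a finite non-empty list. The details of individual rationality determine which system is selected, but play no part in showing that there is one.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Call $|P|+|F(h)|$ the \textit{size} of $(P,h)$. A merger lowers the size because $|P_C|<|P|$. So does a step to $h'\in f(h)$, because $F(h')\subseteq F(h)\setminus\{h'\}$ by (C1).

Visit the finitely many positions in order of increasing size, and give each one a plan $e_P(h)$ as follows. On arrival at $(P,h)$, the plans $e_P(h')$ for $h'\in f(h)$ and the plans $r_C=e_{P_C}(h)$ for all mergers $C$ are already fixed. The former admit a non-cooperative reference $r_0$: in case (a), let the active player, if any, take a best one of her finitely many actions; in case (b), apply Lemma~\ref{lem:spne} to $\Gamma_\pi(h)$. Sort the $r_C$ by $u_i$ and then by $|C|$, and let $e_P(h)$ be the credible reference. It exists because the marked plans form a finite set containing $r_0$.

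The system $(e_P(k))_{k\in\{h\}\cup F(h)}$ is a CES of $(P,h)$, by induction on size: the same statement at the positions $(P,h')$ gives condition (i), and at the positions $(P_C,h)$ it gives condition (ii). At $(P^0,x_0)$ we obtain a CES of $\Gamma$. Under perfect information, each new profile either copies an earlier one or joins earlier ones with at most one pure action, so every profile is pure.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spne}}
\label{app:spne}

I use the theorem of \citet{nash}: every game with finitely many players, each with finitely many pure strategies, has an equilibrium in mixed strategies.

\begin{proof}
Induct on the number of nodes. Let $g_1,\dots,g_m$, with $m\geq0$, be the maximal proper subgames rooted at non-terminal nodes. They are disjoint, and each information set lies inside one of them or outside all of them. By induction, each $g_\ell$ has an SPNE $s^\ell$. Replace each $g_\ell$ by a terminal node carrying the expected payoffs of $s^\ell$, and let $s^0$ be a Nash equilibrium of this truncated game. Let $s$ be the profile in which every player draws the parts of her strategy independently according to $s^0,\dots,s^m$. Then $s$ has the same payoffs as $s^0$.

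Every proper subgame lies in some $g_\ell$, so $s$ restricts to an equilibrium there. In the whole game, suppose a player deviates to a pure strategy $(t^0,\dots,t^m)$. By independence, conditional on reaching $g_\ell$ her opponents still play as in $s^\ell$, so she earns there at most her payoff under $s^\ell$. Her total payoff is therefore at most that of $t^0$ against $s^0$ in the truncated game, which is at most her payoff under $s^0$. By linearity, no mixed deviation is profitable either.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:both}}
\label{app:both}

\begin{proof}
Let $P$ and $Q$ be as in Table~\ref{tab:example}. Here $f(x_1)=\{h,x_2\}$, $f(x_2)=\{x_3\}$ and $f(h)=f(x_3)=\emptyset$. Suppose a CES exists. By (i), it contains CESs of $(P,x_2)$, $(P,h)$ and $(P,x_1)$.

At $(P,x_2)$, the non-cooperative reference must be (stop, keep), with payoffs $(0,2,0)$. The plan at $(Q,x_2)$ must be (go, share), with payoffs $(2,0,1)$. Agents 1 and 3 both strictly prefer the latter. Hence $\{1,3\}$ controls $x_2$ and $x_3$ in the plan at $(P,x_2)$.

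At $(P,h)$ there are no successors and no mergers, so the plan is an SPNE of the whole game with three separate players. The subgame at $x_2$ then yields $(0,2,0)$. If $R$ had positive probability, player 2 would choose $d$, and $R$ would give player 1 a payoff of $0$, against $1$ from $L$. So player 1 chooses $L$, and player 3 chooses $a$ with probability one.

At $(P,x_1)$, the inherited assignment gives $x_2$ and $x_3$ to $\{1,3\}$ and leaves the other information sets to single agents. In any SPNE, the subgame at $x_2$ now yields $(2,0,1)$. Then $R$ gives player 1 a payoff of $2$ whatever happens at $x_1$ and $h$, so she chooses $R$. Player 2 chooses $c$, and player 3 chooses $b$ with probability one. No SPNE agrees at $h$ with the plan at $(P,h)$. Thus $(P,x_1)$ has no non-cooperative reference in the strengthened sense, a contradiction.
\end{proof}

\end{document}
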